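# Wasserstein distributionally robust mode estimation in any dimension: a fourth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fonseca, Avella Medina and Junca proposed to locate a mode by maximizing the largest kernel average over a Wasserstein ball. We determine how well this criterion can be maximized from $n$ observations, for every Wasserstein order $p$ and with no assumption on the distribution. In $\mathbb R^d$, with bandwidth $h$ and radius $\varepsilon\le h$, the minimax regret for the least favorable unimodal kernel is
$$\min\big\{1,\ \sqrt{d/n},\ (ph/\varepsilon)^{1/2}n^{-1/4}\big\}$$
up to a factor $\sqrt{\log n}$. For uniform kernels in high dimension, the bounds match up to constants. Thus every finite order removes the dependence on the dimension, whereas $p=\infty$ does not. For finite $p$ we also find the minimax exponent in every infinite-dimensional separable Banach space. It equals $1/(q+2)$, where $q$ is conjugate to the supremal Rademacher type of the dual space.

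**Keywords:** Mode estimation, DRO, Wasserstein distance, minimax regret, Rademacher type

## 1. Introduction

The mode of a kernel density estimator solves the sample version of a stochastic optimization problem: place a window of width $h$ where it captures the most probability. Fonseca et al. (2024) used this observation to bring distributionally robust optimization (DRO) to mode estimation. They score a location by the largest kernel average over a Wasserstein ball around the empirical distribution, and they return the best sample point. For the order $p=\infty$, a fixed dimension $d$ and a density with a quadratic peak, they obtain the classical rate $(\log n/n)^{1/(d+4)}$. However, with $p=\infty$ the robust estimator is an ordinary kernel mode estimator with a wider kernel. This leaves two questions open: what does the Wasserstein ball contribute, and what happens for finite $p$?

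In this paper we answer both by finding the minimax regret of the robust criterion over all distributions. Put $L=p(1+h/\varepsilon)$. In Euclidean space, for $\varepsilon\le h$, the regret for the least favorable unimodal kernel is, up to a factor $\sqrt{\log n}$,
$$\varphi_n:=\min\Big\{1,\ \sqrt{d/n},\ (L^2/n)^{1/4}\Big\}. \tag{1}$$
Regret $\delta$ therefore requires about $\min\{d/\delta^2,\ L^2/\delta^4\}$ observations. For finite $p$ the robust mode can be estimated at a polynomial rate even in Hilbert space, with no density, moment or compactness assumption. If the transport cost is the norm of an infinite-dimensional Banach space, the rate is $n^{-1/(q+2)+o(1)}$. The worst-case regret then tends to zero if and only if the space has nontrivial type.

The objective is not concave in the location, and for finite $p$ it is not an expectation. Maximizing its empirical version can fail, whether the search runs over the sample points or over the whole space. Our estimators keep the finite search of Fonseca et al. (2024) but use a different set of candidates. The fourth root in the lower bound comes from the transport budget, which all observations share. Once the budget is exhausted, bringing more mass near the window gains nothing, so an estimator cannot hedge between competing locations.

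Our results concern regret for the robust criterion at a given bandwidth. They do not improve the rates for the mode of a density as $h\to0$. We also make no claim of computational efficiency.

### 1.1. Related literature

DISTRIBUTIONALLY ROBUST OPTIMIZATION

Duality for Wasserstein balls was developed by Esfahani and Kuhn (2018) and Blanchet and Murthy (2019), among others. The criterion studied here is optimistic, since it selects the most favorable law in the ball. Such criteria appear in Nguyen et al. (2019), Shen and Jiang (2021) and Jiang and Xie (2024). Lee and Raginsky (2018) bound the regret for a worst-case Wasserstein objective, and Gao (2023) proves out-of-sample guarantees that avoid the slow convergence of the empirical measure. These analyses need a loss class of bounded entropy or Rademacher complexity. Translates of a unimodal kernel admit no such dimension-free bound (Example 2). Chao and Dobriban (2023) study a different question, in which the Wasserstein ball models contamination.

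MODE ESTIMATION

Kernel modes go back to Parzen (1962), and the densest window of fixed width to Chernoff (1964). Devroye (1979) and Tsybakov (1990) studied recursive estimators, and Abraham et al. (2003) the search over sample points. Optimal rates for the mode of a density appear in Tsybakov (1990), Dasgupta and Kpotufe (2014) and Arias-Castro et al. (2022). Their exponents vanish as $d\to\infty$. For functional data, Gasser et al. (1998) define modes through the probabilities of small balls. Ben-David et al. (2002) study the computation of densest balls with a margin. We know of no earlier minimax result for the Wasserstein criterion with finite $p$.

LEARNING WITHOUT UNIFORM CONVERGENCE

Several of our tools come from learning theory. Enumerating the labels of a subsample and then selecting among the outputs is the method of Ben-David et al. (2009) and Hopkins et al. (2022). The leave-one-out analysis of an average over subsamples follows the work of Montasser (2026) and Hanneke and Shaeiri (2026) on robust classification. Our finite-dimensional argument uses the support constraints of Calafiore and Campi (2005). Example 2 and the use of codes in our lower bound draw on constructions for convex losses by Shalev-Shwartz et al. (2010) and Feldman (2016). Those constructions defeat empirical risk minimization, whereas our lower bound applies to all estimators. For the role of Banach space geometry in margin classification, see Ashlagi et al. (2026).

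**Notation:** Throughout, $\mathcal X$ is a separable real Banach space of dimension $1\le d\le\infty$, with dual $\mathcal X^*$. We write $B_r(x)$ for the closed ball, $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The observations $X_1,\dots,X_n$, with $n\ge2$, are i.i.d. with an arbitrary Borel law $\mathbb P$. The letters $c,C$ denote positive universal constants unless a dependence is indicated. Estimators are only required to be universally measurable, so the selections used below exist by the Jankov–von Neumann theorem.

## 2. Preliminaries on Wasserstein balls and Rademacher type

**Definition 1 (Wasserstein ball)** *For $p\in[1,\infty]$ and $\varepsilon>0$, the set $\mathcal B^p_\varepsilon(\mathbb P)$ consists of the laws of all $Y$ that can be coupled with $X\sim\mathbb P$ so that $\|Y-X\|$ has $L^p$ norm at most $\varepsilon$.*

By Markov's inequality, such a coupling moves mass at most $\varepsilon/r$ over a distance of $r$ or more. The next result is Theorem 1 of Blanchet and Murthy (2019) for finite $p$. For $p=\infty$, see Lemma EC.2 of Gao et al. (2022).

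**Theorem 2** *Let $F:\mathcal X\to[0,1]$ be upper semicontinuous. For $p<\infty$, put $F_\lambda(z)=\sup_v\{F(z+v)-\lambda\|v\|^p\}$. Then*
$$\sup_{\mathbb Q\in\mathcal B^p_\varepsilon(\mathbb P)}\mathbb E_{\mathbb Q}F=\inf_{0\le\lambda\le\varepsilon^{-p}}\big\{\lambda\varepsilon^p+\mathbb E_{\mathbb P}F_\lambda\big\}. \tag{2}$$
*For $p=\infty$, the supremum equals $\mathbb E_{\mathbb P}\sup_{\|v\|\le\varepsilon}F(X+v)$.*

Larger values of $\lambda$ can be omitted from (2) because they give values above one.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and define
$$\mathrm{Rad}_m:=\sup\Big\{\mathbb E\Big\|\frac1m\sum_{i=1}^m\sigma_ig_i\Big\|:\ g_i\in\mathcal X^*,\ \|g_i\|\le1\Big\}.$$
In a Hilbert space, $\mathrm{Rad}_m\le m^{-1/2}$. The dual $\mathcal X^*$ has *type* $s\in[1,2]$ if, for some $T$, all finite sequences satisfy $\mathbb E\|\sum\sigma_ig_i\|\le T(\sum\|g_i\|^s)^{1/s}$. Let $s_*$ be the supremum of such $s$, and set
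$$q(\mathcal X):=s_*/(s_*-1)\in[2,\infty].$$
It is classical that $q(\mathcal X)<\infty$ exactly when $\mathcal X$ itself has some type $s>1$ (Maurey, 2003). For example, $q(L^r)=\max(2,r)$ for $1<r<\infty$, while $q=\infty$ for $L^1$ and $C[0,1]$.

**Theorem 3 (Maurey and Pisier, 1976)** *If $d=\infty$, then for every $D\in\mathbb N$ and $\kappa>0$ the space $\mathcal X^*$ contains a $(1+\kappa)$-isomorphic copy of $\ell_{s_*}^D$.*

We use this theorem in its adjoint form. For $q=q(\mathcal X)$ and all $D$ and $\kappa$, there is a linear contraction $Q:\mathcal X\to\ell_q^D$ under which every unit vector has a preimage of norm at most $1+\kappa$.

## 3. The robust mode as a stochastic optimization problem

We consider unimodal kernels with bounded support, as in Assumption 4.2 of Fonseca et al. (2024). We normalize their height instead of their integral. This leaves the maximizers unchanged and makes sense when $d=\infty$.

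**Assumption 3.1** *The kernel $K:\mathcal X\to[0,1]$ satisfies $K(0)=1$, vanishes outside $B_1(0)$, and has closed convex level sets $\mathcal C_v=\{K\ge v\}$ for $0<v\le1$.*

A kernel is called *uniform* if it is an indicator function. The robust criterion is
$$\Pi(x):=\sup_{\mathbb Q\in\mathcal B^p_\varepsilon(\mathbb P)}\mathbb E_{Y\sim\mathbb Q}\,K\Big(\frac{Y-x}h\Big),$$
and $\widehat\Pi$ denotes the same quantity for an empirical distribution. For instance, suppose that $\mathbb P$ has a symmetric density on $\mathbb R^d$ with convex level sets, and that $K$ is uniform and symmetric. Then the center of the density maximizes $\Pi$, by Theorem 2 and the inequality of Anderson (1955).

For given $p,h,\varepsilon$, the minimax regret is
$$\mathcal R_n(K):=\inf_{\hat x}\sup_{\mathbb P}\Big[\sup_x\Pi(x)-\mathbb E\,\Pi(\hat x)\Big],\qquad \mathcal R_n^*:=\sup_K\mathcal R_n(K),$$
where $K$ ranges over the kernels satisfying Assumption 3.1. By scaling, these quantities depend on $h$ and $\varepsilon$ only through $h/\varepsilon$. Recall that $L=p(1+h/\varepsilon)\in[1,\infty]$.

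The two obvious ways of maximizing $\widehat\Pi$ can both fail. In the following examples $p$ is arbitrary and $\varepsilon\le h/4$.

**Example 1 (Search over the sample)** Let $K=\mathbf 1_{[-1,1]}$ on $\mathbb R$, and let $\mathbb P$ be uniform on $\{-h,h\}$. Then $\Pi(0)=1$ and $\Pi(\pm h)\le\frac12+\varepsilon/h$. Every sample point has regret at least $1/4$.

**Example 2 (Search over the whole space)** In $\ell_2$, take orthonormal vectors $e_i$ and $f_T$, indexed by $i\in[D]$ and by the subsets $T\subset[D]$ of size $n$. Let $\mathcal C$ be the convex hull of $0$ and all $e_i-f_T$ with $i\in T$. Put $h=\sqrt2$ and $K=\mathbf 1_{\mathcal C/h}$, and let $\mathbb P$ be uniform on the $e_i$.

If $T$ contains the observed indices, then $\widehat\Pi(f_T)=1$, so $f_T$ is an empirical maximizer. For $i\notin T$, the functional $\langle e_i-f_T,\cdot\rangle$ is at most $1$ on $\mathcal C$, so $\operatorname{dist}(e_i-f_T,\mathcal C)\ge h/2$. Hence $\Pi(f_T)\le n/D+1/2$.

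Averaging over $T\ni i$ gives $\operatorname{dist}(e_i,\mathcal C)\le\binom{D-1}{n-1}^{-1/2}$. For large $D$ we thus have $\Pi(0)=1$, and $f_T$ has regret at least $1/4$.

## 4. Optimal estimation of the robust mode

Our main estimators share one form. The first $\lfloor n/2\rfloor$ observations produce a finite set $\mathcal S$ of candidates. The remaining observations define $\widehat\Pi$, and we return
$$\hat x\in\arg\max_{y\in\mathcal S}\widehat\Pi(y). \tag{3}$$
Write $\operatorname{gap}(\mathcal S):=\sup_x\Pi(x)-\mathbb E\max_{y\in\mathcal S}\Pi(y)$.

**Lemma 4** *If $|\mathcal S|\le M$, the estimator (3) has expected regret at most $\operatorname{gap}(\mathcal S)+C\sqrt{\log(2M)/n}$.*

It remains to construct small sets with a small gap. We take $h=1$ when doing so. We first treat uniform kernels in Hilbert space, where no logarithm is lost, and then turn to general kernels and norms.

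### 4.1. Uniform kernels in Euclidean and Hilbert spaces

Let $\mathcal X=\ell_2^d$, $K=\mathbf 1_{\mathcal C}$ and $1\le m\le n/4$. The candidates are the iterates of a recursive estimator that is allowed to skip observations. For $j\in[m]$, $R\in[m+1]$ and $b\in\{0,1\}^m$, put
$$y_1=X_j,\qquad y_{k+1}=y_k+b_kRm^{-1/2}u_k\quad(k\in[m]). \tag{4}$$
Here $u_k$ is the unit vector from $y_k$ towards its projection on $X_{m+k}-\mathcal C$, and $u_k=0$ if $y_k$ lies in that set. Let $\mathcal S^{\rm rec}$ contain $y_1,\dots,y_m$ for all choices of $(j,R,b)$, so that $\log|\mathcal S^{\rm rec}|\le Cm$.

**Lemma 5** *If $p<\infty$ and $\varepsilon\le h$, then $\operatorname{gap}(\mathcal S^{\rm rec})\le5L/\sqrt m$.*

Lemmas 4 and 5 balance at $m\asymp L\sqrt n$, which gives the fourth root. We now construct distributions for which this rate is optimal. The construction is stated for a general exponent $q$, since we use it again in Section 4.2.

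Fix $q\in[2,\infty)$, $\tau\ge1$ and an integer $D\ge3$. Put $t=D^{-1/q}$, and rescale so that $h=\tau+6$. Let $\mathcal A=-\mathcal A\subset\{-1,1\}^D$, and let $Q:\mathcal X\to\ell_q^D$ be a linear contraction. Suppose that $e_i,x_a\in\mathcal X$ have norm at most $2$, that $Qe_i$ is the $i$th unit vector, that $Qx_a=ta$, and that $x_{-a}=-x_a$. Define
$$\mathcal C_0=\operatorname{conv}\{2a_je_j-x_a:\ j\in[D],\ a\in\mathcal A\},\qquad \mathcal C=\mathcal C_0+B_\tau(0),\qquad K=\mathbf 1_{\mathcal C/h}. \tag{5}$$
The body $\mathcal C$ is closed, convex and symmetric, and $B_\tau(0)\subset\mathcal C\subset B_h(0)$. For $\eta\in(0,1]$, let
$$\rho=\varepsilon\Big(\frac2{1+\eta}\Big)^{1/p}\in[\varepsilon,2\varepsilon],\qquad \Gamma=\Big(1+(D-1)^{-\frac1{q-1}}\Big)^{1-\frac1q}\in[1,2].$$
For $a\in\mathcal A$, define a law $\mathbb P_a$ on $2D$ atoms by
$$z_{i,s}=\big(2+\Gamma(\tau+\rho)\big)s\,e_i,\qquad \mathbb P_a(z_{i,s})=\frac{1+\eta sa_i}{2D}\qquad(i\in[D],\ s=\pm1). \tag{6}$$
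Write $\Pi_a$ for its criterion.

The budget is exactly enough to move the atoms $z_{i,a_i}$, of total mass $(1+\eta)/2$, over the distance $\rho$. A window near $x_a$ lies at about this distance from them and is farther from the other atoms. An estimator that cannot identify $a$ might hedge by choosing a point near the origin, which can be almost as close to all $2D$ atoms. But the distances then grow by about $t$, and the budget captures a mass of at most $1/2$.

**Lemma 6** *Let $R\ge\tau+2\varepsilon$. There are $c_1,\zeta,D_0>0$, depending only on $q$ and $R$, such that for every $D\ge D_0$ some set $\mathcal A$ has the following property. For every $p\in[1,\infty]$, if*
$$\eta=\min\Big\{1,\ c_1\sqrt{D/n},\ \frac{pt}{4\varepsilon}\Big\},$$
*then every estimator satisfies*
$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathbb E_a\Pi_a(\hat x)\le\frac{1+\eta}2-\frac{\zeta\eta}4 .$$

These lemmas give our first main result.

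**Theorem 7** *Let $\mathcal X=\ell_2^d$ with $1\le d\le\infty$, let $p\in[1,\infty]$, and let $0<\varepsilon\le h$.*

*(a) Every uniform kernel satisfies $\mathcal R_n(K)\le C(L^2/n)^{1/4}$.*

*(b) For every $\gamma\in(0,1)$, there is a uniform kernel whose support is symmetric and lies between $B_{1-\gamma}(0)$ and $B_1(0)$, such that $\mathcal R_n(K)\ge c_\gamma\varphi_n$. The constant $c_\gamma>0$ depends only on $\gamma$.*

*In particular, if $d\ge L\sqrt n$, the supremum of $\mathcal R_n(K)$ over uniform kernels equals $\min\{1,(L^2/n)^{1/4}\}$ up to universal constants.*

The kernel in (b) may depend on $n$. It can be arbitrarily close to the indicator of the Euclidean ball. For finite $p$ the ball itself is nevertheless easier, as a standard contraction argument shows.

**Proposition 8** *In the setting of Theorem 7, let $p<\infty$ and $K=\mathbf 1_{B_1(0)}$, and compute $\widehat\Pi$ from all the observations. Then*
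$$\mathbb E\sup_x|\widehat\Pi(x)-\Pi(x)|\le C\big(L+\sqrt{\log n}\big)/\sqrt n .$$

Fonseca et al. (2024) found that, in fixed dimension, all bounded-support kernels share the rate of the densest ball. For the regret in Hilbert space, arbitrarily small deformations of the ball change the exponent from $1/2$ to $1/4$.

### 4.2. General kernels and general norms

The recursion (4) relies on an inner product. In a general norm we replace it by an average over subsamples.

A *label* is either blank or a pair $(v,s)$, where $v\in\{1/n,2/n,\dots,1\}$ and $s=\varepsilon(k/n)^{1/p}$ for some $k\in[n^2]$. There are at most $2n^3$ labels. A label is a guess of the kernel level $v$ to which an observation is transported and of the distance $s$ it travels. An observation $z$ with label $(v,s)$ defines the closed convex set
$$A=\{y:\ \operatorname{dist}(z-y,\mathcal C_v)\le s\}\subset B_{1+s}(z). \tag{7}$$
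A blank label defines $A=\mathcal X$. A sequence of labelled observations is *consistent* if its sets have a common point.

Consider a consistent sequence of length $m$. Its *anchor* $i_0$ is the first non-blank entry with the smallest $s$. For each $T\subset[m]$, choose
$$y_T\in A_{i_0}\cap\bigcap_{i\in T}A_i$$
by a fixed rule that sees only the anchor's labelled observation and the subsequence indexed by $T$. The *center* of the sequence is $2^{-m}\sum_Ty_T$, or $0$ if all labels are blank. Let $\mathcal S^{\rm avg}$ consist of the centers of all consistent labellings of $X_1,\dots,X_m$.

When $d<\infty$ we use a second set. Fix an auxiliary Euclidean norm on $\mathcal X$. For every consistent labelling of at most $d$ of the first $\lfloor n/2\rfloor$ observations, take the point of smallest Euclidean norm in the intersection of their sets. These points form $\mathcal S^{\min}$.

**Lemma 9** *Suppose that Assumption 3.1 holds.*

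*(a) If $p<\infty$ and $1\le m\le n/2$, then $|\mathcal S^{\rm avg}|\le(2n^3)^m$ and $\operatorname{gap}(\mathcal S^{\rm avg})\le3/n+3L\,\mathrm{Rad}_m$.*

*(b) If $d<\infty$, then $|\mathcal S^{\min}|\le n^{4d}$ and $\operatorname{gap}(\mathcal S^{\min})\le(3+2d)/n$.*

**Theorem 10** *For every separable Banach space, every $p\in[1,\infty]$ and all $h,\varepsilon>0$,*
$$\mathcal R_n^*\le C\min\left\{\sqrt{\frac{d\log n}n},\ \ \min_{1\le m\le n/2}\Big(L\,\mathrm{Rad}_m+\sqrt{\frac{m\log n}n}\Big)\right\}. \tag{8}$$
*In particular, for $\mathcal X=\ell_2^d$ and $\varepsilon\le h$,*
$$c\,\varphi_n\le\mathcal R_n^*\le C\varphi_n\sqrt{\log n}.$$

The bound (8) has the correct exponent in every infinite-dimensional space.

**Theorem 11** *Let $d=\infty$ and $q=q(\mathcal X)$. Fix any $p<\infty$ and $h,\varepsilon>0$.*

*(a) If $q<\infty$, then $\mathcal R_n^*=n^{-1/(q+2)+o(1)}$. If, moreover, $\mathcal X^*$ has type $s_*$, then for all large $n$*
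$$c'n^{-1/(q+2)}\le\mathcal R_n^*\le C'(\log n/n)^{1/(q+2)},$$
*where $c',C'>0$ do not depend on $n$.*

*(b) If $q=\infty$, then $\inf_n\mathcal R_n^*>0$.*

For data in $L^r$, the exponent is thus $1/4$ when $1<r\le2$ and $1/(r+2)$ when $2\le r<\infty$. In $L^1$ and $C[0,1]$, no rate holds uniformly over unimodal kernels. The exponent does not depend on the finite order $p$.

## Appendix A. Auxiliary lemmas and proofs

We take $h=1$ in all upper bounds. The following inequality is where a finite order $p$ enters.

**Lemma 12** *Let $p<\infty$, $0\le\lambda\le\varepsilon^{-p}$, $v\in[0,1]$ and $s,\delta\ge0$. Then*
$$\big(v-\lambda(s+\delta)^p\big)_+\ge(v-\lambda s^p)_+-\min\Big\{1,\frac{L\delta}{1+s}\Big\}.$$

**Proof** We may assume $\lambda s^p<v$, since otherwise the right side is nonpositive. Then
$$\lambda^{1/p}\le\frac1{\max(s,\varepsilon)}\le\frac{1+1/\varepsilon}{1+s}.$$
The function $u\mapsto(v-\lambda u^p)_+$ on $[0,\infty)$ takes values in $[0,1]$ and is $p\lambda^{1/p}$-Lipschitz. The claim follows. ■

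**Proof of Lemma 4** Condition on $\mathcal S$, and let $N=\lceil n/2\rceil$. The regret relative to the best candidate is at most $2\max_{y\in\mathcal S}|\widehat\Pi(y)-\Pi(y)|$. For $p=\infty$, each $\widehat\Pi(y)$ is an average of $N$ independent variables in $[0,1]$, so Hoeffding's inequality suffices.

For $p<\infty$, formula (2) bounds $|\widehat\Pi(y)-\Pi(y)|$ by the supremum over $\lambda$ of the deviation between the empirical and true means of $K_\lambda(X-y)$. Attach an independent uniform variable $U\in[0,1]$ to each observation. By Jensen's inequality, replacing $K_\lambda(X-y)$ with $\mathbf 1\{K_\lambda(X-y)>U\}$ can only increase the expected maximal deviation.

For fixed $y$, these events are nested in $\lambda$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the supremum over $\lambda$ exceeds $u$ with probability at most $2e^{-2Nu^2}$. A union bound over $\mathcal S$ and integration in $u$ finish the proof. ■

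**Proof of Lemma 5** Fix $x\in\mathcal X$ and put $r(z,y)=\operatorname{dist}(z-y,\mathcal C)$. Then $K_\lambda(z-y)=(1-\lambda r(z,y)^p)_+$, and $1+r(z,x)\ge\max(1,\|z-x\|)$. By (2) and Lemma 12, every $y$ satisfies
$$\Pi(x)-\Pi(y)\le\mathbb E_X\min\Big\{1,\ \frac{L\,(r(X,y)-r(X,x))_+}{\max(1,\|X-x\|)}\Big\}. \tag{9}$$

Let $X_j$ be nearest to $x$ among $X_1,\dots,X_m$, and let $G=\{\|X_j-x\|\le m+1\}$. Put $\pi=\mathbb P(B_{m+1}(x))$. Mass outside this ball must travel at least $m$ to enter the window, so $\Pi(x)\le\pi+1/m$. The complement of $G$ therefore contributes at most $(1-\pi)^m(\pi+1/m)\le2/m$ to $\mathbb E[\Pi(x)-\max_{\mathcal S^{\rm rec}}\Pi]$.

On $G$, run (4) from $X_j$ with
$$R=\lceil\max(1,\|X_j-x\|)\rceil,\qquad b_k=\mathbf 1\{\Delta_k>0\},\qquad \Delta_k=\big(r(X_{m+k},y_k)-r(X_{m+k},x)\big)_+ .$$
This is one of the enumerated trajectories. The vector $-u_k$ is a subgradient of the convex function $r(X_{m+k},\cdot)$ at $y_k$. Hence $\Delta_k\le b_k\langle u_k,x-y_k\rangle$, and
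$$\|y_{k+1}-x\|^2\le\|y_k-x\|^2-2Rm^{-1/2}\Delta_k+R^2/m.$$
Summing over $k$ gives $\sum_k\Delta_k\le R\sqrt m$.

The observation $X_{m+k}$ is independent of $(X_1,\dots,X_m,y_k)$, so it can play the role of $X$ in (9). By exchangeability, it is strictly closer to $x$ than $X_j$ with probability at most $1/(m+1)$. Otherwise the denominator in (9) is at least $R/2$. Averaging over $k$, we obtain
$$\Pi(x)-\mathbb E\max_{\mathcal S^{\rm rec}}\Pi\le\frac2m+\frac1{m+1}+\frac{2L}{\sqrt m}\le\frac{5L}{\sqrt m}.$$
Take the supremum over $x$. ■

**Proof of Lemma 6** The contraction $Q$ maps the atoms bijectively to those of the same construction in $\ell_q^D$, and it maps $\mathcal C$ into the corresponding body. Pushing couplings forward shows that the criterion at $x$ is at most the criterion in $\ell_q^D$ at $Qx$. We may therefore assume that $\mathcal X=\ell_q^D$, that the $e_i$ are the unit vectors, and that $x_a=ta$.

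Define the constants $\theta,\zeta,\mu$ by
$$16(R+1)\theta^{1/q}=\frac1{20},\qquad \zeta=\frac\theta{R+\theta},\qquad \mu=\frac{\zeta^2}{32}\le\frac1{400}.$$
Take a maximal set of sign vectors with pairwise $|\langle a,a'\rangle|\le\mu D$, and add their negatives to obtain $\mathcal A$. By Hoeffding's inequality, $|\mathcal A|\ge e^{\mu^2D/2}$. Distinct elements of $\mathcal A$ satisfy $\langle a,a'\rangle\le\mu D$. We take $D_0$ large, so that $t$ is as small as needed in terms of $q$ and $R$.

Put $\varrho=\tau+\rho\le R$ and
$$r_{i,s}(x)=\operatorname{dist}(z_{i,s}-x,\mathcal C)=\big(\operatorname{dist}(z_{i,s}-x,\mathcal C_0)-\tau\big)_+ .$$
Call a generating point $2a_je_j-ta$ of $\mathcal C_0$ *aligned* with $(i,s)$ if $j=i$ and $a_i=s$. All generating points have norm at most $3$.

*Step 1: two linear bounds.* The functional $u\mapsto su_i$ equals $2-t$ at aligned points and is at most $t\le1$ at the others. Since $\Gamma\ge1$,
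$$r_{i,s}(x)\ge\rho+t-sx_i. \tag{10}$$

Next, for any $\sigma\in\{-1,1\}^D$, define
$$\nu_i(u)=\sigma_iu_i-\frac1{D-1}\sum_{j\ne i}\sigma_ju_j.$$
These functionals have dual norm $\Gamma$, and $\sum_i\nu_i=0$. At a point aligned with $(i,\sigma_i)$ we have $\nu_i\le2-t+t=2$. At any other generating point, $\nu_i\le2/(D-1)+2t\le2$. Since $\nu_i(z_{i,\sigma_i})=2+\Gamma\varrho$, we obtain
$$r_{i,\sigma_i}(x)\ge\rho-\nu_i(x)/\Gamma. \tag{11}$$

*Step 2: locating $x$.* Let $M_{i,s}=\operatorname{conv}\{ta:a\in\mathcal A,\ a_i=s\}$. We claim that, for $t\le\alpha\le1$,
$$r_{i,s}(x)\le\rho+\alpha\ \text{ and }\ |x_i|\le\alpha\quad\Longrightarrow\quad\operatorname{dist}(x,M_{i,s})\le16(R+1)\alpha^{1/q}. \tag{12}$$

Write $z_{i,s}-x=u+v$ with $u\in\mathcal C_0$ and $\|v\|\le\varrho+\alpha$. Express $u$ as a convex combination of generating points, and let $\omega$ be the weight on those not aligned with $(i,s)$. Then $su_i\le2-\omega$, so $sv_i\ge\varrho-\alpha+\omega$. It follows that $\omega\le2\alpha$ and
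$$\sum_{j\ne i}|v_j|^q\le(\varrho+\alpha)^q-(\varrho-\alpha)_+^q\le2q\alpha(R+1)^q.$$
As $(2q)^{1/q}\le2$, the part of $v$ outside coordinate $i$ has norm at most $2(R+1)\alpha^{1/q}$.

Replace the non-aligned points in $u$ by an aligned one. This moves $u$ by at most $6\omega\le12\alpha$, to a point $2se_i-y$ with $y\in M_{i,s}$. Outside coordinate $i$ we have $x=-u-v$, while $|x_i-y_i|\le\alpha+t\le2\alpha$. Hence $\|x-y\|\le14\alpha+2(R+1)\alpha^{1/q}$, which proves (12).

*Step 3: points with value above one half.* Suppose that $\Pi_a(x)>1/2$. We show that
$$\max_s r_{i,s}(x)>\rho+\theta\ \text{ for every }i,\qquad\text{and}\qquad\|x\|_\infty\le\theta/2. \tag{13}$$

Choose an admissible coupling for which $Y-x\in\mathcal C$ has probability above $1/2$. Let $\mathbb E'$ denote expectation conditional on this event. Write $X=z_{I,S}$, and note that $I$ is uniform under $\mathbb P_a$. On the event we have $r_{I,S}(x)\le\|Y-X\|$. For finite $p$, Jensen's inequality and $\eta\le pt/(2\rho)$ give
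$$\mathbb E'r_{I,S}(x)\le2^{1/p}\varepsilon=\rho(1+\eta)^{1/p}\le\rho+t/2. \tag{14}$$
The same bound holds for $p=\infty$, where $\rho=\varepsilon$.

Introduce the Euclidean norm $N(u)=t^{-1}(D^{-1}\sum_iu_i^2)^{1/2}$. Since $q\ge2$, we have $N(u)\le\|u\|$. By (10) and (14),
$$t/2\le\mathbb E'|x_I|\le2\,\mathbb E|x_I|\le2tN(x). \tag{15}$$
Thus $N(x)\ge1/4$.

Suppose now that $r_{i,s}(x)\le\rho+\theta$ for some $i$ and both signs $s$. Then (10) gives $|x_i|\le\theta$, and (12) gives points $y_\pm\in M_{i,\pm}$ within $1/20$ of $x$. These points are mixtures of disjoint sets of codewords, so their inner product for the norm $N$ is at most $\mu$. Therefore
$$N\Big(\frac{y_++y_-}2\Big)^2\le\mu+N\Big(\frac{y_+-y_-}2\Big)^2\le\frac2{400}.$$
This gives $N(x)\le(1+\sqrt2)/20<1/4$, a contradiction. The first part of (13) follows.

For the second part, (14) shows that some atom has $r_{i,s}(x)\le\rho+1$. Hence
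$$\|x\|\le(2+2R)+3+(R+1)\le6(R+1).$$
By (14) and (15),
$$\mathbb E'\big[r_{I,S}(x)-\rho+2|x_I|\big]\le\alpha:=25(R+1)t.$$
So some atom satisfies $r_{i,s}(x)-\rho+2|x_i|\le\alpha$. By (10) we also have $r_{i,s}(x)-\rho+|x_i|\ge0$, so this atom satisfies both hypotheses of (12). Consequently $\|x\|_\infty\le t+16(R+1)\alpha^{1/q}$, which is at most $\theta/2$ when $D_0$ is large.

*Step 4: a bound on the criterion.* For any $x$, let $\sigma_i$ be a sign minimizing $r_{i,s}(x)$ over $s$, and put $\bar r_i=\min\{r_{i,\sigma_i}(x),\rho+\theta\}$. For finite $p$, let $\lambda=(\rho+\theta)^{-p}$ and $\phi_i(x)=\sigma_i(1-\lambda\bar r_i^p)$. For $p=\infty$, let $\phi_i(x)=\sigma_i$. The vector $\phi(x)\in[-1,1]^D$ does not depend on $a$. We claim that, for all $a$ and $x$,
$$\Pi_a(x)\le\frac{1+\eta}2-\frac\eta2\Big[\zeta-\frac{\langle a,\phi(x)\rangle_+}D\Big]. \tag{16}$$

The right side is at least $1/2$, so we may assume (13). If $p=\infty$, only the atoms $z_{i,\sigma_i}$ can reach the window. Their mass is $\frac12+\frac\eta{2D}\langle a,\sigma\rangle$, which gives (16).

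Let $p<\infty$. By (13), $|\nu_i(x)|\le\theta$. Thus (11) survives the truncation, in the form $\bar r_i\ge\rho-\nu_i(x)/\Gamma$. Since $\sum_i\nu_i=0$, Jensen's inequality gives $D^{-1}\sum_i\bar r_i^p\ge\rho^p$. Apply (2) with the chosen $\lambda$. The atoms $z_{i,-\sigma_i}$ contribute nothing, by (13). Using $\varepsilon^p=\frac{1+\eta}2\rho^p$, we find
$$\Pi_a(x)\le\lambda\varepsilon^p+\sum_i\frac{1+\eta a_i\sigma_i}{2D}(1-\lambda\bar r_i^p)\le\frac12+\frac\eta2\lambda\rho^p+\frac\eta{2D}\langle a,\phi(x)\rangle.$$
Finally, $\lambda\rho^p\le\rho/(\rho+\theta)\le1-\zeta$. This proves (16).

*Step 5: the information bound.* Suppose that $k\ge1$ codewords satisfy $\langle a,\phi\rangle>\zeta D/4$ for one $\phi\in[-1,1]^D$. Applying Cauchy–Schwarz to their sum gives $k\zeta/4<\sqrt{k+\mu k^2}$, so $k<1/\mu$.

Draw $a$ uniformly from $\mathcal A$ and the sample from $\mathbb P_a$. Let $\pi$ be the probability that $\langle a,\phi(\hat x)\rangle>\zeta D/4$. If the sample were instead uniform on the atoms and independent of $a$, this event would have probability at most $1/(\mu|\mathcal A|)$. The Kullback–Leibler divergence between the two joint laws is at most $n\eta^2$. By data processing,
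$$\pi\le\frac{n\eta^2+\log2}{\log(\mu|\mathcal A|)}\le\frac{c_1^2D+\log2}{\mu^2D/2+\log\mu}\le\frac\zeta4,$$
provided that $c_1$ is small and $D_0$ is large. Hence $\mathbb E\langle a,\phi(\hat x)\rangle_+/D\le\zeta/2$. Taking expectations in (16) completes the proof. ■

**Proof of Theorem 7** (a) If $L>\sqrt n/8$, the bound is trivial. Otherwise $m=\lceil L\sqrt n\rceil\le n/4$. Lemmas 4 and 5 then bound the regret by $5L/\sqrt m+C\sqrt{m/n}\le C(L^2/n)^{1/4}$.

(b) Take $q=2$, $\tau=6/\gamma$, $h=\tau+6$ and $R=3\tau+12$. Then $\tau/h\ge1-\gamma$, and the constants of Lemma 6 depend only on $\gamma$.

First suppose that $d\ge D_0$, where we take $D_0$ to be an integer. Put
$$D=\min\big\{d,\ D_0\lceil\min(n,L\sqrt n)\rceil\big\}.$$
Let $Q$ be the projection on the first $D$ coordinates, let the $e_i$ be the unit vectors, and let $x_a=ta$. Here $\Gamma=\sqrt{D/(D-1)}$. With $\varrho=\tau+\rho$ and $x_a^*=(t+\Gamma\varrho/D)a$, we have
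$$z_{i,a_i}-x_a^*-(2a_ie_i-ta)=\Gamma\varrho\,(a_ie_i-a/D).$$
This vector has norm exactly $\varrho$. Each atom $z_{i,a_i}$ is therefore within $\rho$ of $x_a^*+\mathcal C$, and so $\Pi_a(x_a^*)\ge(1+\eta)/2$. Lemma 6 gives $\mathcal R_n(K)\ge\zeta\eta/4$.

The choice of $D$ ensures $\sqrt{D/n}\ge\varphi_n$ and $D\le2D_0L\sqrt n$. Since $p/\varepsilon\ge L/(2h)$, all three terms in the definition of $\eta$ are at least $c_\gamma\varphi_n$.

If $d<D_0$, it suffices to prove a lower bound $c/\sqrt n$. Use the ball kernel and two atoms with masses $(1\pm\eta)/2$ in unknown order, where $\eta=1/(4\sqrt n)$. Place the atoms so far apart that no window can receive more than $\eta/2$ of mass from the atom farther from its center. An estimate nearer to the lighter atom then has regret at least $\eta/2$. By Le Cam's two-point bound, this happens with probability at least $c$ under one of the two orders. ■

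**Proof of Proposition 8** Rounding $\lambda$ up to the grid $\{k/(n\varepsilon^p):k\in[n]\}$ changes the infimum in (2) by at most $1/n$. By symmetrization, it suffices to bound the Rademacher average of the functions $K_\lambda(\cdot-x)$, with $\lambda$ on this grid, for a fixed sample.

Write $K_\lambda(u)=\psi_\lambda(\|u\|^2)$. The function $\psi_\lambda$ is constant on $[0,1]$ and vanishes beyond $(n+1)^2$. By Lemma 12, $|\psi_\lambda'(w)|\le L/(2\max(1,w))$ almost everywhere.

Points $x$ farther than $n+1$ from the sample give the zero vector. Group the other points by a nearest observation $X_j$ and by $R=\lceil\max(1,\|x-X_j\|)\rceil$. Put $R_i=\max(R,\|X_i-X_j\|)$. Within a group, $\max(1,\|X_i-x\|)\ge R_i/2$. So $\psi_\lambda$ is $2L/R_i^2$-Lipschitz on the range of $\|X_i-x\|^2$. For each group and each $\lambda$, the contraction principle (Ledoux and Talagrand, 1991) gives
$$\mathbb E\sup_x\sum_i\sigma_iK_\lambda(X_i-x)\le2L\,\mathbb E\sup_x\sum_i\frac{\sigma_i}{R_i^2}\Big(\|x-X_j\|^2-2\langle X_i-X_j,x-X_j\rangle\Big)\le6L\sqrt n.$$
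There are at most $n^2(n+1)$ triples $(\lambda,j,R)$. By the bounded differences inequality, maximizing over them adds at most $C\sqrt{n\log n}$. Dividing by $n$ gives the result. ■

**Proof of Lemma 9** The bounds on the cardinalities follow by counting labels. For the gaps, fix $x$ and an admissible coupling $(X,Y)$. Define the *true label* $(V,S)$ of $X$ by
$$V=\frac{\lfloor nK(Y-x)\rfloor}n,\qquad S=\varepsilon(k/n)^{1/p},\qquad k=\max\big\{1,\lceil n\|Y-X\|^p/\varepsilon^p\rceil\big\},$$
with $k=1$ if $p=\infty$. If $V=0$ or $k>n^2$, make the label blank and reset $V=S=0$. The associated set $A$ always contains $x$. Markov's inequality gives $\Pr(k>n^2)\le1/n$, so $\mathbb EV\ge\mathbb EK(Y-x)-2/n$. For finite $p$ we also have $\mathbb ES^p\le(1+1/n)\varepsilon^p$.

With the convention $\infty\cdot0=0$, put
$$\xi(y)=\min\Big\{1,\ \frac{L\operatorname{dist}(y,A)}{1+S}\Big\}.$$
For a non-blank label, $\operatorname{dist}(X-y,\mathcal C_V)\le S+\operatorname{dist}(y,A)$. For finite $p$, Lemma 12 therefore gives $K_\lambda(X-y)\ge V-\lambda S^p-\xi(y)$. This inequality is trivial for a blank label. By (2), every $y$ satisfies
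$$\Pi(y)\ge\mathbb EK(Y-x)-3/n-\mathbb E\,\xi(y). \tag{17}$$
If $p=\infty$ and $d<\infty$, then $\mathcal C_V$ is compact for non-blank labels. Hence $y\in A$ implies $\sup_{\|v\|\le\varepsilon}K(X+v-y)\ge V$, and (17) holds again.

Take $m+1$ independent copies of $(X,Y)$ with their true labels, the first $m$ of which extend the observations. Let $y^{-i}$ be the point that a given rule computes from the sequence with entry $i$ deleted. By exchangeability,
$$\mathbb E\,\xi_{m+1}\big(y^{-(m+1)}\big)=\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}\xi_i(y^{-i}). \tag{18}$$
We bound this sum for each of the two rules.

(a) Let the rule return the center, so that $y^{-(m+1)}\in\mathcal S^{\rm avg}$. Blank entries contribute zero to the sum. If some entry is non-blank, let $i_0$ be the anchor of the full sequence, and let $J$ index the other non-blank entries. Deleting $i\in J$ does not change the anchor.

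Let $T=\{i\in[m+1]:\sigma_i=1\}$ for uniform random signs $\sigma_i$. For $i\in J$ we then have
$$y^{-i}=\mathbb E_\sigma[y_T\mid i\notin T],\qquad y^{+i}:=\mathbb E_\sigma[y_T\mid i\in T]\in A_i,$$
where the inclusion follows from convexity. Moreover, $y^{+i}-y^{-i}=2\,\mathbb E_\sigma[\sigma_i(y_T-X_{i_0})]$. Choose $g_i$ in the dual unit ball with $g_i(y^{+i}-y^{-i})=\|y^{+i}-y^{-i}\|$. By (7), $\|y_T-X_{i_0}\|\le1+S_{i_0}$. Since $|J|\le m$,
$$\sum_{i\in J}\operatorname{dist}(y^{-i},A_i)\le2\,\mathbb E_\sigma\Big[\Big(\sum_{i\in J}\sigma_ig_i\Big)(y_T-X_{i_0})\Big]\le2(1+S_{i_0})\,m\,\mathrm{Rad}_m .$$
We have $S_i\ge S_{i_0}$ for $i\in J$, and the anchor contributes at most one. So (18) is at most $1/(m+1)+2L\,\mathrm{Rad}_m$. This is at most $3L\,\mathrm{Rad}_m$, because $\mathrm{Rad}_m\ge1/m$.

(b) Take $m=\lfloor n/2\rfloor$, and let the rule return the point of smallest Euclidean norm $|\cdot|$ in the intersection of the sets. For any consistent sequence, this point $y$ is determined by at most $d$ of the sets. If $y=0$, none is needed. Otherwise, the sets together with the open ball $\{|u|<|y|\}$ have empty intersection. By Helly's theorem, so do at most $d+1$ of them, and the ball must be among these. By uniqueness of the minimizer, the remaining sets already give $y$.

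It follows that $y^{-(m+1)}\in\mathcal S^{\min}$. It also follows that $y^{-i}\in A_i$ for all but at most $d$ indices $i$. So (18) is at most $d/(m+1)\le2d/n$.

In both cases, apply (17) to $y^{-(m+1)}$, take expectations, and then take the supremum over $x$ and the coupling. ■

**Proof of Theorem 10** Lemmas 4 and 9 give (8); the first bound is trivial when $d>n$. In $\ell_2^d$, use $\mathrm{Rad}_m\le m^{-1/2}$ with $m=\lceil L\sqrt n\rceil$ if $L\le\sqrt n/8$. Otherwise $(L^2/n)^{1/4}\ge c$, and we use $\mathcal R_n^*\le1$. The lower bound is Theorem 7(b) with $\gamma=1/2$. ■

**Proof of Theorem 11** (a) Suppose that $\mathcal X^*$ has type $s>1$, and put $\bar q=s/(s-1)$. Then $\mathrm{Rad}_m\le Tm^{-1/\bar q}$. Taking $m\asymp(n/\log n)^{\bar q/(\bar q+2)}$ in (8) gives
$$\mathcal R_n^*=O\big((\log n/n)^{1/(\bar q+2)}\big).$$
This applies to every $s\in(1,s_*)$, and to $s_*$ itself when that type is attained.

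For the lower bound, take $\tau=1$, rescale so that $h=7$, and let $D=\lceil n^{q/(q+2)}\rceil$. Theorem 3 supplies $Q$ and vectors $e_i,x_a$ of norm at most $1+1/D$. In Lemma 6 we then have $\eta\asymp t\asymp n^{-1/(q+2)}$. By (5) and (6),
$$\operatorname{dist}(z_{i,a_i}-x_a,\mathcal C)\le(1+1/D)\,\Gamma(\tau+\rho)-\tau=\rho+O\big(D^{-1/(q-1)}\big).$$
The budget therefore suffices to move all but a fraction $O(D^{-1/(q-1)})$ of each atom $z_{i,a_i}$ into $x_a+\mathcal C$. Since $D^{-1/(q-1)}=o(t)$, we get $\Pi_a(x_a)\ge(1+\eta)/2-o(\eta)$. Lemma 6 gives $\mathcal R_n^*\ge\zeta\eta/8$ for all large $n$.

(b) Again take $\tau=1$ and $h=7$. Use (5) with $q=\infty$, $t=1$ and $\mathcal A=\{-1,1\}^D$, and with preimages of norm at most $1+\kappa$ from Theorem 3. Put $z_{i,s}=(\varepsilon+5/2)s\,e_i$, and let $\mathbb P_a$ be uniform on the $D$ points $z_{i,a_i}$. For small $\kappa$,
$$\operatorname{dist}(z_{i,a_i}-x_a,\mathcal C_0)\le(1+\kappa)(\varepsilon+1/2)\le\varepsilon+1.$$
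Hence $\Pi_a(x_a)=1$.

Every $u\in\mathcal C$ satisfies $|(Qu)_i|\le2$. So, for every $x$,
$$r_{i,s}:=\operatorname{dist}(z_{i,s}-x,\mathcal C)\ge\varepsilon+1/2-s(Qx)_i.$$
The truncated distances $\bar r_{i,s}=\min(r_{i,s},2\varepsilon+1)$ thus satisfy $\bar r_{i,+}+\bar r_{i,-}\ge2\varepsilon+1$. With $\lambda=(2\varepsilon+1)^{-p}$, convexity gives $\frac12\sum_s\lambda\bar r_{i,s}^p\ge2^{-p}$.

Draw $a$ uniformly. Given the sample, at least $D-n$ of the signs $a_i$ are still uniform. By (2), every estimator satisfies
$$\mathbb E\,\Pi_a(\hat x)\le\lambda\varepsilon^p+1-(1-n/D)\,2^{-p}.$$
Letting $D\to\infty$, we conclude that for every $n$
$$\mathcal R_n^*\ge2^{-p}-\Big(\frac\varepsilon{2\varepsilon+1}\Big)^p>0.\qquad■$$
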